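\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\wh}{\widehat}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Dimension-independent Sparse Fourier Transform\\ by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ be a power of two and $N=n^d$. Kapralov, Velingker and Zandieh showed that a signal on $\Z_n^d$ with at most $k$ nonzero Fourier coefficients can be recovered deterministically with $O(k^3\log^2k\log^2N)$ samples and time, in every dimension $d$. Their proof constructs adaptive filters, schedules them by Kraft's inequality, and invokes the restricted isometry property.

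We give a short, self-contained proof that uses none of these tools. The algorithm is a single loop that solves one matrix equation for each of the $\log_2N$ bits of a frequency. It achieves the same runtime, and its sample complexity is smaller by a factor of $k$.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform (FFT) computes the spectrum $\wh x$ of a signal $x$ on $\Z_n^d$ in $O(N\log N)$ operations, where $N=n^d$. When $\wh x$ has only $k\ll N$ nonzero entries, one hopes to find them without reading most of $x$. This is the exact \emph{Sparse FFT} problem:
\begin{equation}\label{eq:problem}
\begin{aligned}
\textbf{Input:}&\quad\text{an integer $k$, and query access to $x:\Z_n^d\to\CC$ with $\|\wh x\|_0\le k$,}\\
\textbf{Output:}&\quad\text{the pairs $(f,\wh x_f)$ with $\wh x_f\neq0$.}
\end{aligned}
\end{equation}
Fast algorithms have long been available for $n=2$~\cite{GL89,KM93} and for $d=1$~\cite{HIKP12}, but the one-dimensional methods lose a factor exponential in $d$ when they are applied to a grid. Kapralov, Velingker and Zandieh~\cite{KVZ19} removed this loss. The purpose of this paper is to give a simpler proof of their result.

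\begin{theorem}[Main result of~\cite{KVZ19}, informal version of Theorem~\ref{thm:main} in Section~\ref{sec:overview}]\label{thm:informal}
If $n$ is a power of two, then in every dimension $d$ problem~\eqref{eq:problem} can be solved deterministically in time $\poly(k,\log N)$.
\end{theorem}

\subsection{Significance of the new proof and related work}

\paragraph{What is simplified.}
The algorithm of~\cite{KVZ19} explores a binary tree of frequencies one node at a time. It isolates a node with an \emph{adaptive aliasing filter}, built in one dimension and then tensored. Only some nodes have cheap filters, so the next node is chosen by Kraft's inequality. Recovered frequencies are subtracted from later measurements, and a potential function bounds the number of steps. The test for an empty node rests on the restricted isometry property (RIP), in the form proved by Haviv and Regev~\cite{HR17}.

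We treat a whole level of the tree with one matrix inversion. This replaces the filter construction, the tensoring, the scheduling, the subtraction and the potential function (Section~\ref{sec:sfft}). A reader who grants the RIP theorem, as~\cite{KVZ19} does, needs nothing more. We use only a weak consequence of that theorem, and we prove it directly in under a page (Section~\ref{sec:hitting}).

\paragraph{Other dimension-independent algorithms.}
Bringmann et al.~\cite{BKM23} recast the argument of~\cite{KVZ19} as an abstract tree exploration problem, still implemented with adaptive aliasing filters. With a more elaborate search they reach time $k^2 2^{O(\sqrt{\log k\log\log N})}\poly(\log N)$, a bound we do not attempt to match. Cheraghchi and Lyu~\cite{CL26} give a nonadaptive algorithm that tolerates arbitrary noise and takes $O(k\log k\log N)$ samples. It relies on multiscale tests and a supermartingale analysis of the search. It is randomized, with a guarantee for each fixed signal, and its time bound grows as $k^{7/2}$.

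\paragraph{Origins of the ideas.}
Our ingredients are classical, and the contribution is to show that they suffice for the theorem with its exact bounds. Growing a support in stages, by solving a linear system on the surviving candidates, is Zippel's approach to sparse interpolation~\cite{Zip79}. Potts and Volkmer~\cite{PV16} proceed in this way on the continuous torus, using random shifts to avoid cancellation. The algorithm closest to ours is that of Plonka, Wannenwetsch, Cuyt and Lee~\cite{PWCL18}, which finds one bit per stage when $d=1$, assuming that aliased coefficients never cancel. The use of zero-test sets to interpolate sparse sums of characters is developed in~\cite{CDGK91,DG91}, and our matrix equation is a variant of the Hankel factorization behind Prony's method (see~\cite{Sau18}). Section~\ref{sec:hitting} uses Maurey's empirical method, as do the RIP proofs of~\cite{RV08,Bou14,HR17}. It is a one-sided, single-scale version of the argument of~\cite{HR17}, with a level set in place of the energy, in the spirit of the small-ball method~\cite{Men15}.

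\section{Overview of results and techniques}\label{sec:overview}

Write $G=\Z_n^d$, and call a signal $x:G\to\CC$ \emph{$k$-sparse} if $\|\wh x\|_0\le k$. We prove the following statement, which is Theorem~3 of~\cite{KVZ19} with an improved sample complexity.

\begin{theorem}[Sparse FFT for worst-case signals]\label{thm:main}
Let $n\ge2$ be a power of two, $d\ge1$ and $k\ge2$. There is a set $T\subseteq G$, depending only on $n,d,k$, such that the deterministic procedure \textsc{SparseFFT}$(x,T)$ (Algorithm~\ref{alg:sfft}) recovers $\wh x$ for every $k$-sparse signal $x$. It takes $O(k^2\log^2k\log^2N)$ samples and $O(k^3\log^2k\log^2N)$ time.
\end{theorem}

The algorithm of~\cite{KVZ19} is deterministic in the same sense: it is given a fixed set of sample locations, whose existence is proved probabilistically. As a supplement, Appendix~\ref{app:explicit} constructs a suitable $T$ of polynomial size explicitly, so Theorem~\ref{thm:informal} also holds with nothing precomputed.

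\paragraph{Hitting sets.}
We need just one property of $T$.

\begin{definition}[Hitting set]
A set $T\subseteq G$ is \emph{$k$-hitting} if no nonzero $k$-sparse signal vanishes on all of $T$.
\end{definition}

Every deterministic algorithm for~\eqref{eq:problem} contains such a set, namely the points it reads when $x=0$.

\paragraph{Recovery via Gaussian elimination.}
We partition the frequencies into classes, starting with a single class and halving every class in each round. At most $k$ classes meet $\supp\wh x$, so the next round has at most $2k$ candidates. Samples of $x$ along a coset of a subgroup are known linear combinations of the parts of $x$ that belong to these candidates. A $2k$-hitting set is now used twice: it supplies enough independent equations to solve for all the parts, and it tells us which parts are zero.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sfft} presents and analyzes the algorithm. Section~\ref{sec:hitting} shows that small hitting sets exist and concludes the proof of Theorem~\ref{thm:main}.

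\section{Preliminaries and notation}\label{sec:prelim}

For $f,t\in G$ let $\chi_f(t)=e^{2\pi i f^\top t/n}$ and $\wh x_f=\sum_t x(t)\overline{\chi_f(t)}$. The characters $\chi_f$ are orthonormal under the uniform probability measure $\mu$ on $G$. With $c_f=\wh x_f/N$ we therefore have
\[
x=\sum_{f\in G}c_f\chi_f,\qquad \E_\mu|x|^2=\sum_{f\in G}|c_f|^2 .
\]

We count operations as in~\cite{KVZ19}. Unit cost is charged for an access to $x$, an exact arithmetic operation or zero test in $\CC$, an addition in $G$, and an evaluation of a character.\footnote{See the analysis of \textsc{ZeroTest} there. If the last two operations are charged $d$ instead, our runtime becomes $O(k^2(k+d)\log^2k\log^2N)$, while the bound of~\cite{KVZ19} is multiplied by $d$.}

We use Hoeffding's inequality in the following form: the average of $a$ independent random variables with values in $[-1,1]$ differs from its mean by $\varepsilon$ or more with probability at most $2e^{-a\varepsilon^2/2}$.

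\section{Sparse FFT from a hitting set}\label{sec:sfft}

In dimension one, the FFT merges frequencies in pairs by multiplying them by $2$. In dimension $d$ we multiply by a $d$-th root of $2$. Let $m=\log_2N$, let $D$ be the integer matrix given by
\[
D(f_1,\dots,f_d)=(2f_d,\,f_1,\dots,f_{d-1}),
\]
and let $E=D^\top$. Since $D^d=2I$, we have $D^m=nI=0$ on $G$. The kernel of $D$ on $G$ consists of $0$ and $(0,\dots,0,n/2)$, so every point has at most two preimages.

\begin{algorithm}[H]
\caption{Sparse FFT by Gaussian elimination}\label{alg:sfft}
\begin{algorithmic}[1]
\Procedure{SparseFFT}{$x,T$}
\State $U\gets\{0\}$
\For{$j=m-1$ \textbf{down to} $0$}
\State $C\gets\{u\in G: Du\in U\}$
\State Find $A\subseteq T$ such that $M=(\chi_u(s))_{s\in A,\,u\in C}$ is square and invertible\label{line:rows}
\State $Z\gets M^{-1}\cdot\big(x(t+E^js)\big)_{s\in A,\,t\in T}$\label{line:solve}
\State $U\gets\{u\in C:\text{row $u$ of $Z$ is nonzero}\}$\label{line:prune}
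\EndFor
\State \textbf{return} $\{(u,\,N\cdot Z_{u,0}):u\in U\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Recovery guarantee]\label{lem:recovery}
Let $T$ be a $2k$-hitting set containing $0$, and let $x$ be $k$-sparse. Then \textsc{SparseFFT}$(x,T)$ recovers $\wh x$ with at most $2k|T|m$ samples, in time $O((k^2|T|+kd)m)$.
\end{lemma}

\begin{proof}
For $0\le j\le m$ and $u\in G$ define
\[
S_j=D^j(\supp\wh x),\qquad x_{j,u}=\sum_{f:\,D^jf=u}c_f\chi_f .
\]
The signal $x_{j,u}$ is $k$-sparse, and it is nonzero exactly when $u\in S_j$. Since $\chi_f(E^js)=\chi_{D^jf}(s)$, for all $s,t\in G$ we have
\begin{equation}\label{eq:alias}
x(t+E^js)=\sum_f c_f\,\chi_f(t)\,\chi_{D^jf}(s)=\sum_{u\in S_j}\chi_u(s)\,x_{j,u}(t).
\end{equation}

We show that if round $j$ starts with $U\supseteq S_{j+1}$ and $|U|\le k$, then it ends with $U=S_j$. The first round starts this way because $D^m=0$, and hence by induction so does every round.

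The assumption on $U$ gives $C\supseteq S_j$ and $|C|\le2k$. A nontrivial linear combination of the characters $\chi_u$, $u\in C$, is a nonzero $2k$-sparse signal, so it does not vanish on $T$. Thus the matrix $(\chi_u(s))_{s\in T,\,u\in C}$ has independent columns, and Gaussian elimination finds the set of rows $A$ required in line~\ref{line:rows}. By~\eqref{eq:alias}, the matrix of samples in line~\ref{line:solve} equals $M\cdot(x_{j,u}(t))_{u\in C,\,t\in T}$. Therefore
\[
Z_{u,t}=x_{j,u}(t)\qquad\text{for all }u\in C,\ t\in T.
\]
As $T$ is hitting, row $u$ is nonzero exactly when $x_{j,u}\ne0$. So line~\ref{line:prune} sets $U=S_j$.

After the last round, $U=S_0=\supp\wh x$ and $N\cdot Z_{u,0}=Nc_u=\wh x_u$, so the output is correct.

Each of the $m$ rounds takes $|C||T|\le2k|T|$ samples. Its linear algebra consists of an elimination, an inversion and a product, on matrices with one side at most $2k$ and the other at most $|T|$. This costs $O(k^2|T|)$. Listing $C$ and the points $E^js$, $s\in A$, costs $O(kd)$, because $E^j$ only rotates the coordinates and multiplies them by powers of two.
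\end{proof}

\section{Hitting sets of nearly linear size}\label{sec:hitting}

The bound in the next lemma also follows from the RIP theorem of~\cite{HR17}. That theorem has to control all magnitudes of a signal at once. To show that a signal is not zero, one magnitude is enough.

\begin{lemma}[Random sets are hitting]\label{lem:hitting}
Let $k\ge1$, $L=\lceil\log_2(8k)\rceil$ and $q=\lceil1024\,kL^2\ln(4N)\rceil$. With probability at least $1-N^{-10}$, a list $T$ of $q$ independent uniform points of $G$ is $k$-hitting.
\end{lemma}

\begin{proof}
Let $\mu_T(B)$ be the fraction of the $q$ points that lie in $B$. Let $\Phi=\{\pm\re\chi_f,\ \pm\im\chi_f: f\in G\}$, a set of at most $4N$ functions with values in $[-1,1]$. For $r\in R=\{2,4,\dots,2^L\}$ put $p_r=r/(8kL)$, and let $\mathcal B_r$ be the family of all sets
\[
B_y=\Big\{t\in G:\ |y(t)|>\frac1{2\sqrt r}\Big\},
\]
where $y$ is an average of $16rL$ members of $\Phi$, with repetitions allowed. Then $|\mathcal B_r|\le(4N)^{16rL}$. We show that with probability at least $1-N^{-10}$,
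\begin{equation}\label{eq:good}
\mu(B)-2\mu_T(B)<p_r/2\qquad\text{for all }r\in R\text{ and }B\in\mathcal B_r,
\end{equation}
and that~\eqref{eq:good} forces $T$ to be $k$-hitting.

\paragraph{The union bound.}
For a fixed set $B$, independence and $1-1/e\ge1/2$ give
\[
\E_T\, e^{q(\mu(B)/2-\mu_T(B))}=\Big(e^{\mu(B)/2}\big(1-(1-1/e)\mu(B)\big)\Big)^q\le1 .
\]
By Markov's inequality, a given $B\in\mathcal B_r$ violates~\eqref{eq:good} with probability at most $e^{-qp_r/4}\le(4N)^{-32rL}$. So~\eqref{eq:good} fails with probability at most $\sum_{r\in R}(4N)^{-16rL}\le N^{-10}$.

\paragraph{Choosing a magnitude.}
Now fix $T$, and suppose that a nonzero $k$-sparse signal $x$ vanishes on it. Scale $x$ so that $\sum_f(|\re c_f|+|\im c_f|)=1$. Then $\re x$ and $\im x$ are convex combinations of members of $\Phi$, and $\E_\mu|x|^2=\sum_f|c_f|^2\ge1/(2k)$ by Cauchy--Schwarz. Choose $w\in\{\re x,\im x\}$ with $\E_\mu w^2\ge1/(4k)$. Since $w^2\le1$, summing a geometric series shows that at every point
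\[
w^2\le2^{-L}+\sum_{r\in R}\frac1r\,\mathbf 1[w^2>1/r].
\]
Take expectations and use $2^{-L}\le1/(8k)$. One of the $L$ terms of the sum has mean at least $1/(8kL)$. For this $r$, the set $W=\{t:|w(t)|>1/\sqrt r\}$ satisfies $\mu(W)\ge p_r$.

\paragraph{Approximating at that magnitude.}
Draw $16rL$ members of $\Phi$ independently, according to the weights of the convex combination $w$, and let $y$ be their average. By Hoeffding's inequality, for each $t\in G$,
\[
\Pr_y\Big[|y(t)-w(t)|\ge\frac1{2\sqrt r}\Big]\le\delta:=2e^{-2L}\le\frac{p_r}6 .
\]
The last step holds because $p_r\ge2/(L2^L)$, and $e^{2L}\ge6L2^L$ for $L\ge3$. Hence each point of $W$ lies in $B_y$ with probability at least $1-\delta$. Each point of $T$, where $w=0$, lies in $B_y$ with probability at most $\delta$. It follows that
\[
\E_y\big[\mu(B_y)-2\mu_T(B_y)\big]\ge(1-\delta)\mu(W)-2\delta\ge p_r-3\delta\ge p_r/2 .
\]
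So some $B_y\in\mathcal B_r$ violates~\eqref{eq:good}.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:hitting}, with $2k$ in place of $k$, provides a $2k$-hitting set of size $O(k\log^2k\log N)$. Add the point $0$ to it and apply Lemma~\ref{lem:recovery}, noting that $d\le m=\log_2N$.
\end{proof}

\appendix

\section{An explicit hitting set}\label{app:explicit}

This appendix is not needed for Theorem~\ref{thm:main}. Applying the lemma below with $2k$, adding the point $0$ and using Lemma~\ref{lem:recovery} gives a single deterministic algorithm for all $n,d,k$. It runs in time $\poly(k,\log N)$, including the construction of $T$.

\begin{lemma}[Explicit hitting set]\label{lem:explicit}
For $k\ge2$, a $k$-hitting set of size at most $4k^4d^2$ can be constructed deterministically in time $\poly(k,\log N)$.
\end{lemma}

Explicit hitting sets of polynomial size can also be obtained from small-bias sets in abelian groups~\cite{JM21}. Our direct construction reduces the dimension by polynomial evaluation (compare~\cite{AGHP92,Mor17}) and then uses the \emph{hyperbolic cross}
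\[
\Gamma(\ell,k)=\Big\{s\in\Z_{\ge0}^\ell:\ \prod_{i=1}^\ell(s_i+1)\le k\Big\}.
\]
The following property of this set is known (see~\cite{Sau18}), and we include its proof.

\begin{claim}\label{cl:cross}
Reduced modulo $n$, the set $\Gamma(\ell,k)$ is $k$-hitting in $\Z_n^\ell$. Its size is at most $k^22^\ell$.
\end{claim}

\begin{proof}
The size is at most $\sum_{s\in\Z_{\ge0}^\ell}k^2/\prod_i(s_i+1)^2=k^2(\pi^2/6)^\ell$. For the hitting property we use induction on $\ell$, for all $k\ge1$ at once. The case $\ell=0$ is trivial. Given a nonzero $k$-sparse signal $y$, group its frequencies by their last coordinate:
\[
y(s',s_\ell)=\sum_{a=1}^b y_a(s')\,\omega_a^{s_\ell},
\]
where the $\omega_a$ are distinct and the $y_a$ are nonzero. Some $y_a$ is $\lfloor k/b\rfloor$-sparse, so it is nonzero at a point $s'\in\Gamma(\ell-1,\lfloor k/b\rfloor)$. The Vandermonde matrix of $\omega_1,\dots,\omega_b$ is invertible, so $y(s',s_\ell)\ne0$ for some $0\le s_\ell<b$. This point lies in $\Gamma(\ell,k)$.
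\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
Let $\ell=\lceil\log_2(kd)\rceil$. Construct the field $\F_{2^\ell}$ by exhaustive search, and fix a basis of it over $\F_2$. For $\alpha\in\F_{2^\ell}$ let $P_\alpha$ be the $\ell\times d$ zero-one integer matrix whose columns are the coordinate vectors of $1,\alpha,\dots,\alpha^{d-1}$. The set
\[
T=\{P_\alpha^\top s\bmod n:\ \alpha\in\F_{2^\ell},\ s\in\Gamma(\ell,k)\}
\]
has size at most $k^24^\ell\le4k^4d^2$, and can be listed in polynomial time.

Let $x$ be nonzero and $k$-sparse, and fix $f\in\supp\wh x$. For every other $g\in\supp\wh x$ write $f-g\equiv2^vh\pmod n$, where $2^v<n$ and $h\in\Z^d$ has an odd entry. The polynomial $\sum_ih_iX^{i-1}$ is nonzero modulo $2$, so it has at most $d-1$ roots in $\F_{2^\ell}$. As $(k-1)(d-1)<2^\ell$, some $\alpha$ is a root of none of these polynomials. For this $\alpha$ each vector $P_\alpha h$ has an odd entry, so $P_\alpha g\not\equiv P_\alpha f\pmod n$ for all these $g$. The $k$-sparse signal on $\Z_n^\ell$ given by
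\[
y(s)=x(P_\alpha^\top s)=\sum_g c_g\,\chi_{P_\alpha g}(s)
\]
therefore has coefficient $c_f\ne0$ at the frequency $P_\alpha f$. By Claim~\ref{cl:cross}, $y$ does not vanish on $\Gamma(\ell,k)$, and so $x$ does not vanish on $T$.
\end{proof}

\end{document}
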